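\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Single and Double Negative Momentum for Simultaneous Gradient Play With Applications to Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous gradient descent-ascent with one constant momentum term fails on bilinear games, and it needs order $\kappa^{3/2}$ iterations on strongly monotone games with condition number $\kappa$. We prove that a second inertial term removes both defects. A projected gradient step taken from the midpoint of $p_k$ and $p_{k-2}$ solves every Lipschitz monotone game that has an equilibrium. It attains the optimal complexity $O(\kappa\log(1/\varepsilon))$, the optimal averaged rate $O(1/N)$ and the last-iterate rate $O(1/\sqrt N)$, without alternation or stored gradients. For unconstrained games we determine exactly which stable pairs of inertial parameters work. For one term we answer a question of Zhang and Wang in sharp form. On an explicit parameter region the global nonlinear rate equals the local rate, and the best global rate is $1-(4/(3\sqrt3)+o(1))\kappa^{-3/2}$. The order $\kappa^{3/2}$ persists under constraints.
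\end{abstract}

\noindent\textbf{Keywords:} Double inertial, negative momentum, monotone game, last-iterate convergence, worst-case rate

\section{Introduction}

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and $L$-Lipschitz, and let $h$ be a proper lower semicontinuous convex function on $H$. We study the problem of finding $p^*\in H$ with
\begin{equation}\label{prob}
0\in Ap^*+\partial h(p^*).
\end{equation}
When $A$ lists the loss gradients of several players and $h$ collects their constraints and regularizers, the solutions are Nash equilibria. Convex-concave saddle point problems are a special case, and (\ref{prob}) is a standard model for adversarial training and multi-agent learning. If $A$ is $\mu$-strongly monotone, we write $\kappa=L/\mu$. The simplest method is simultaneous gradient play,
\[
p_{k+1}=J_\lambda(p_k-\lambda Ap_k),\qquad J_\lambda=(I+\lambda\partial h)^{-1}.
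\]
It diverges on $\min_x\max_y xy$, and its complexity in the strongly monotone case is of order $\kappa^2\log(1/\varepsilon)$. In 1976 Korpelevich \cite{Kor} repaired it with a second evaluation of $A$, and in 1980 Popov \cite{Pop} did so by reusing the previous evaluation. These extragradient and optimistic methods have complexity $O(\kappa\log(1/\varepsilon))$, and an averaged rate $O(1/N)$ when $\mu=0$. Both orders are optimal \cite{Azi,Nem}.

A different remedy is to change only Polyak's momentum term \cite{Pol}. In 2019, Gidel et al.\ \cite{Gid} proposed to make it negative:
\begin{equation}\label{nm}
p_{k+1}=p_k+\vartheta(p_k-p_{k-1})-\lambda Ap_k,\qquad \vartheta<0.
\end{equation}
On bilinear games they obtained convergence only when the players alternate. In 2021, Zhang and Wang \cite{ZW} showed that the best \emph{local} rate of (\ref{nm}) is $1-\Theta(\kappa^{-3/2})$, so that one term is suboptimal. They asked whether the same rate holds globally. This is not automatic, since the corresponding statement for momentum in convex minimization is false \cite{GTD}. Zhang, Bao, Lessard and Grosse \cite{ZBLG} then found the global order $\kappa^{3/2}$ for $h=0$ by means of integral quadratic constraints. To our knowledge, their certificates are computed numerically for given values of $\kappa$, and neither the exact global rate nor the constrained case has been settled.

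Later work avoided the barrier of \cite{ZW} by changing the method. In 2022, Lorraine et al.\ \cite{Lor} used a complex momentum parameter and proved convergence of simultaneous updates on bilinear games. In 2026, Shugart, Wang and Altschuler \cite{SWA} proved that negative momentum converges on all smooth convex-concave problems, with complexity $O(\kappa\log(1/\varepsilon))$ under strong convexity and concavity. Their result concerns two-player zero-sum games and relies on alternation. Also close to our subject is Malitsky's golden ratio algorithm \cite{Mal,ABM},
\[
\bar p_k=\frac{(\phi-1)p_k+\bar p_{k-1}}{\phi},\qquad p_{k+1}=J_\lambda(\bar p_k-\lambda Ap_k),
\]
which can be read as gradient play with infinitely many negative inertial terms. These results leave open whether finitely many constant inertial terms make simultaneous play optimal, and how many are needed.

A second inertial term has been studied in another setting. Following Iyiola and Shehu \cite{IS}, in 2025 I\c{s}\i k, Karahan and Erkaymaz \cite{IKE} applied a relaxed forward-backward step to the point
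\[
w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad \delta\le0.
\]
They proved weak convergence for co-coercive $A$, using an energy built on
\begin{equation}\label{energy}
\|p_k-p^*\|^2-\vartheta\|p_{k-1}-p^*\|^2-\delta\|p_{k-2}-p^*\|^2.
\end{equation}
For co-coercive operators the method already converges without inertia.

We carry the negative second term and the energy (\ref{energy}) over to games, where $A$ need not be co-coercive. Our contributions are the following.
\begin{description}
\item[(i)] With $\vartheta=\delta=-\frac12$, simultaneous play attains the rates of the optimistic method for any number of players and any convex constraints, including the last-iterate rate (Theorem \ref{T1}).
\item[(ii)] For $h=0$, a stable pair $(\vartheta,\delta)$ works on all monotone games if and only if $\vartheta+3\delta<-1$. This forces $\delta<0$, while $\vartheta$ may have either sign (Theorem \ref{T2}).
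\item[(iii)] For one term we find the exact global rate on an explicit region, the sharp constant of the best tuning, and a bound of order $\kappa^{3/2}$ under constraints (Theorems \ref{T3}--\ref{T5}).
\end{description}

\section{Preliminaries}

This section fixes the terminology and the standard facts that we use. For $x,y,w\in H$,
\[
\begin{array}{ll}
\text{i)}&2\ip{x-y}{w}=\|x\|^2-\|y\|^2+\|w-y\|^2-\|w-x\|^2,\\[2pt]
\text{ii)}&2\ip{x-y}{x}=\|x\|^2-\|y\|^2+\|x-y\|^2,\\[2pt]
\text{iii)}&\|x+y\|^2\le(1+t)\|x\|^2+(1+1/t)\|y\|^2\quad(t>0).
\end{array}
\]
An operator $A:H\to H$ is called
\begin{description}
\item[(i)] \emph{$L$-Lipschitz} if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y$;
\item[(ii)] \emph{$\mu$-strongly monotone} if $\ip{Ax-Ay}{x-y}\ge\mu\|x-y\|^2$ for all $x,y$, and \emph{monotone} if this holds with $\mu=0$.
\end{description}
The \emph{residual} of a point $p$ is $\operatorname{res}(p)=\inf\{\|Ap+\zeta\|:\zeta\in\partial h(p)\}$.

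The following facts are in \cite{BC}. The resolvent $J_\lambda$ is nonexpansive. If $A$ is monotone and Lipschitz, then $A+\partial h$ is maximal monotone. Consequently, if $\operatorname{res}(p_k)\to0$, every weak sequential cluster point of $\{p_k\}$ solves (\ref{prob}). If in addition solutions exist and $\|p_k-p^*\|$ converges for every solution $p^*$, then $\{p_k\}$ converges weakly to a solution (Opial's lemma).

We identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $a=\mu+is$ is $\mu$-strongly monotone and $|a|$-Lipschitz. It is the operator of the game $\min_x\max_y\frac\mu2x^2-sxy-\frac\mu2y^2$.

\section{Main Results}

We analyze the following method. Unlike in \cite{IKE}, the operator is evaluated at the current iterate $p_k$, which is the point that the players actually play.

\begin{algorithm}\label{alg}
\emph{(Double inertial gradient play)}

\textbf{Step 1.} Fix $\lambda>0$, $\vartheta,\delta\in\mathbb R$ and $p_0\in H$. Put $p_{-2}=p_{-1}=p_0$ and $k=0$.

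\textbf{Step 2.} Compute
\begin{align*}
w_k&=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\\
p_{k+1}&=J_\lambda(w_k-\lambda Ap_k).
\end{align*}

\textbf{Step 3.} Replace $k$ by $k+1$ and repeat Step 2.
\end{algorithm}

The first assumption is in force throughout.

\medskip\noindent\textbf{Assumption A}
\begin{description}
\item[(i)] $A$ is $L$-Lipschitz and $\mu$-strongly monotone with $0\le\mu\le L$ and $L>0$. The function $h$ is proper, convex and lower semicontinuous.
\item[(ii)] Problem (\ref{prob}) has a solution $p^*$. We write $D=\|p_0-p^*\|$.
\end{description}

The second assumption is used only where it is named.

\medskip\noindent\textbf{Assumption B}
\begin{description}
\item[(i)] $\vartheta=\delta=-\frac12$, so that $w_k=\frac12(p_k+p_{k-2})$.
\item[(ii)] $0<\lambda\le\frac1{4L}$.
\end{description}

We use the notation
\begin{gather*}
\eta=\lambda L,\qquad x_k=p_k-p^*,\qquad v_k=p_k-p_{k-1},\qquad n_k=\|v_k\|^2,\\
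d_k=\lambda(Ap_k-Ap_{k-1}),\qquad r_k=v_k-\vartheta v_{k-1}-\delta v_{k-2}.
\end{gather*}
Thus $\|d_k\|\le\eta\|v_k\|$, and Step 2 says that
\begin{equation}\label{step}
r_k=-\lambda(Ap_{k-1}+\zeta_k)\quad\text{for some }\zeta_k\in\partial h(p_k),\qquad k\ge1.
\end{equation}
For $k\ge1$ and $p\in\operatorname{dom}h$, put
\[
G_k(p)=\ip{Ap_k}{p_k-p}+h(p_k)-h(p),\qquad h_k=h(p_k)-h(p^*)+\ip{Ap^*}{x_k}.
\]
Since $-Ap^*\in\partial h(p^*)$, we have
\begin{equation}\label{Gpos}
h_k\ge0,\qquad G_k(p^*)\ge\mu\|x_k\|^2+h_k.
\end{equation}

The first lemma combines two consecutive proximal inequalities, a device taken from \cite{Mal}.

\begin{lemma}\label{L1}
For $k\ge1$ and $p\in\operatorname{dom}h$,
\[
\lambda G_k(p)\le-\ip{r_{k+1}}{p_{k+1}-p}+\ip{r_k}{v_{k+1}}+\|d_k\|\|v_{k+1}\|.
\]
\end{lemma}

\begin{proof}
By (\ref{step}) and the subgradient inequality,
\begin{align*}
\lambda(h(p_{k+1})-h(p))&\le-\ip{r_{k+1}+\lambda Ap_k}{p_{k+1}-p},\\
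\lambda(h(p_k)-h(p_{k+1}))&\le\ip{r_k+\lambda Ap_{k-1}}{v_{k+1}}.
\end{align*}
Sum the two lines and add $\lambda\ip{Ap_k}{p_k-p}$ to both sides. The terms on the right that contain $A$ add up to $-\ip{d_k}{v_{k+1}}$.
\end{proof}

For $\vartheta=\delta=-\frac12$ we complete twice the energy (\ref{energy}) as follows:
\begin{align*}
X_k(p)&=2\|p_k-p\|^2+\|p_{k-1}-p\|^2+\|p_{k-2}-p\|^2,\\
\Gamma_k(p)&=X_k(p)+\|v_k-v_{k-1}\|^2-\tfrac12n_k+n_{k-2}.
\end{align*}

\begin{lemma}\label{L2}
Under Assumption B(i), for $k\ge1$ and $p\in\operatorname{dom}h$,
\begin{equation}\label{rvu}
\Gamma_{k+1}(p)+4\lambda G_k(p)+n_{k-1}+\tfrac12n_k\le\Gamma_k(p)+8\|d_k\|^2.
\end{equation}
Moreover, $\Gamma_k(p)\ge\frac12\|p_k-p\|^2$ and $\Gamma_1(p)\le3\|p_0-p\|^2+3\|p_1-p\|^2$.
\end{lemma}

\begin{proof}
We have $2r_{k+1}=(p_{k+1}-p_k)+(p_{k+1}-p_{k-2})$. Hence identity ii) gives
\[
4\ip{r_{k+1}}{p_{k+1}-p}=X_{k+1}(p)-X_k(p)+n_{k+1}+\|v_{k+1}+v_k+v_{k-1}\|^2.
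\]
Since $4r_k=4v_k+2v_{k-1}+2v_{k-2}$, expanding the squares shows that
\begin{multline*}
4\ip{r_k}{v_{k+1}}-n_{k+1}-\|v_{k+1}+v_k+v_{k-1}\|^2\\
=\|v_k-v_{k-1}\|^2-\|v_{k+1}-v_k\|^2-n_k-2n_{k-1}+n_{k-2}-\|v_{k+1}-v_{k-2}\|^2.
\end{multline*}
Insert both identities in Lemma \ref{L1}, drop the last square, and use $4\|d_k\|\|v_{k+1}\|\le8\|d_k\|^2+\frac12n_{k+1}$. This gives (\ref{rvu}).

By iii), $n_k\le3\|p_k-p\|^2+\frac32\|p_{k-1}-p\|^2$, which gives the lower bound on $\Gamma_k(p)$. Finally, $\Gamma_1(p)=2\|p_1-p\|^2+2\|p_0-p\|^2+\frac12n_1$, and iii) with $t=1$ gives the upper bound.
\end{proof}

Under Assumption B we have $8\|d_k\|^2\le\frac12n_k$, and so
\begin{equation}\label{dec}
\Gamma_{k+1}(p)+4\lambda G_k(p)+n_{k-1}\le\Gamma_k(p).
\end{equation}
The map $J_\lambda(I-\lambda A)$ fixes $p^*$ and is $\sqrt{1+\eta^2}$-Lipschitz, so $\|x_1\|^2\le\frac{17}{16}D^2$. With (\ref{Gpos}) and (\ref{dec}), this gives
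\begin{equation}\label{sum}
\sum_{k\ge1}n_k\le\Gamma_1(p^*)\le7D^2.
\end{equation}

To control the last iterate we look for a nonincreasing quantity that dominates the squared residual, as in \cite{COZ,CZ,GTG}. The difficulty is that (\ref{step}) evaluates $A$ and $\partial h$ one step apart. We therefore evaluate $A$, in the proof only, along a moving average of the iterates, and we pay for the delay with a convexity gap of $h$.

\begin{lemma}\label{L3}
Under Assumption B there is a nonincreasing sequence $\{\Theta_k\}_{k\ge4}$ such that
\[
\lambda^2\operatorname{res}(p_k)^2\le\tfrac{41}{32}\Theta_k\qquad\text{and}\qquad\sum_{k\ge4}\Theta_k\le242D^2.
\]
\end{lemma}

\begin{proof}
Put $\bar p_1=p_1$ and $\bar h_1=h(p_1)$, and for $k\ge2$ put
\[
\bar p_k=\tfrac12(\bar p_{k-1}+p_k),\qquad\bar h_k=\tfrac12(\bar h_{k-1}+h(p_k)).
\]
Convexity gives $\bar h_k\ge h(\bar p_k)$. Let $u_k=p_k-\bar p_k$. For $k\ge2$ we have
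\[
u_k=\bar p_k-\bar p_{k-1},\qquad v_k=2u_k-u_{k-1},\qquad y_k:=u_k-u_{k-1}=\bar p_k-p_{k-1}.
\]
Define $S_k=\bar h_k-h(p_k)+\ip{\zeta_k}{u_k}$. Then $S_1=0$, and $S_k\ge0$ by the subgradient inequality. For $k\ge1$, the same inequality gives
\begin{align}
2S_{k+1}-S_k&=h(p_k)-h(p_{k+1})+\ip{\zeta_k}{v_{k+1}}+2\ip{\zeta_{k+1}-\zeta_k}{u_{k+1}}\nonumber\\
&\le2\ip{\zeta_{k+1}-\zeta_k}{u_{k+1}}.\label{S}
\end{align}

Let $k\ge4$. Then $r_k=v_k+\frac12v_{k-1}+\frac12v_{k-2}=2u_k+\frac12y_{k-2}$. Put
\[
g_k=-\lambda(A\bar p_k+\zeta_k)=r_k+\lambda(Ap_{k-1}-A\bar p_k),\qquad e_k=g_k-2u_k.
\]
Since $\eta\le\frac14$,
\begin{equation}\label{e}
\|e_k\|\le\tfrac12\|y_{k-2}\|+\tfrac14\|y_k\|,\qquad\text{and hence}\qquad2\|e_k\|^2\le\|y_{k-2}\|^2+\|y_k\|^2.
\end{equation}
Monotonicity of $A$ at $\bar p_{k+1}$ and $\bar p_k$, together with (\ref{S}), yields
\[
4\ip{g_{k+1}-g_k}{u_{k+1}}\le2\lambda S_k-4\lambda S_{k+1}\le4\lambda(S_k-S_{k+1}).
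\]
On the other hand, i), iii) and (\ref{e}) give in turn
\begin{align*}
4\ip{g_{k+1}-g_k}{u_{k+1}}&=\|g_{k+1}\|^2-\|g_k\|^2+\|2y_{k+1}-e_k\|^2-\|e_{k+1}\|^2\\
&\ge\|g_{k+1}\|^2-\|g_k\|^2+2\|y_{k+1}\|^2-\|e_k\|^2-\|e_{k+1}\|^2\\
&\ge\|g_{k+1}\|^2-\|g_k\|^2+\|e_{k+1}\|^2-\|e_k\|^2+\|y_{k+1}\|^2-\|y_{k-1}\|^2.
\end{align*}
Therefore the sequence
\[
\Theta_k=\|g_k\|^2+\|e_k\|^2+\|y_k\|^2+\|y_{k-1}\|^2+4\lambda S_k
\]
is nonincreasing. Also
\[
\lambda\|Ap_k+\zeta_k\|\le\|g_k\|+\tfrac14\|u_k\|\le\tfrac98\|g_k\|+\tfrac18\|e_k\|,
\]
and the Cauchy--Schwarz inequality gives the bound on the residual.

It remains to sum $\Theta_k$. Let $V^2=\sum_kn_k$. Since $u_1=0$ and $u_k=\frac12(u_{k-1}+v_k)$, the $\ell^2$ norm of $\{u_k\}$ is at most $V$. The $\ell^2$ norms of $\{y_k\}$, $\{e_k\}$, $\{r_k\}$ and $\{g_k\}$ are then at most $2V$, $\frac32V$, $2V$ and $\frac52V$. The sequence
\[
\lambda(\zeta_{k+1}-\zeta_k)=-v_{k+1}+\tfrac12v_k+\tfrac12v_{k-2}-d_k
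\]
has $\ell^2$ norm at most $\frac94V$, so summing (\ref{S}) gives $\lambda\sum_kS_k\le\frac92V^2$. By (\ref{sum}),
\[
\sum_{k\ge4}\Theta_k\le\left(\tfrac{25}4+\tfrac94+8+18\right)V^2\le242D^2.\qedhere
\]
\end{proof}

We can now show that two inertial terms suffice.

\begin{theorem}\label{T1}
Under Assumptions A and B, the iterates of Algorithm \ref{alg} converge weakly to a solution of (\ref{prob}), and the following bounds hold.
\begin{description}
\item[(i)] For $N\ge1$,
\[
\|p_N-p^*\|^2\le14D^2\left(1+\tfrac49\lambda\mu\right)^{-\lfloor(N-1)/4\rfloor}.
\]
In particular, if $\mu>0$ and $\lambda=\frac1{4L}$, the distance falls to $\varepsilon D$ in $O(\kappa\log(1/\varepsilon))$ iterations.
\item[(ii)] For $p\in\operatorname{dom}h$, the average $\hat p_N=\frac1N\sum_{k=1}^Np_k$ satisfies
\[
\ip{Ap}{\hat p_N-p}+h(\hat p_N)-h(p)\le\frac{3(\|p_0-p\|^2+\|p_1-p\|^2)}{4\lambda N}.
\]
\item[(iii)] For $N\ge4$, $\operatorname{res}(p_N)\le\dfrac{18D}{\lambda\sqrt{N-3}}$.
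\end{description}
\end{theorem}

\begin{proof}
(i) Write $\Gamma_k=\Gamma_k(p^*)$, which is nonincreasing by (\ref{Gpos}) and (\ref{dec}). We have $\|v_k-v_{k-1}\|^2\le6\sum_{j=0}^2\|x_{k-j}\|^2$ and $n_{k-2}\le2\|x_{k-2}\|^2+2\|x_{k-3}\|^2$. Hence
\[
\Gamma_{k+1}\le\Gamma_k\le9\sum_{j=0}^3\|x_{k-j}\|^2.
\]
For $k\ge4$, summing (\ref{dec}) over the indices $k-3,\dots,k$ gives $(1+\frac49\lambda\mu)\Gamma_{k+1}\le\Gamma_{k-3}$. Now use $\|x_N\|^2\le2\Gamma_N$ and (\ref{sum}).

(ii) By monotonicity and convexity, the left side is at most $\frac1N\sum_{k=1}^NG_k(p)$. Sum (\ref{dec}) and use the bounds on $\Gamma_k(p)$ in Lemma \ref{L2}.

(iii) Lemma \ref{L3} gives $(N-3)\Theta_N\le242D^2$, and $\frac{41}{32}\cdot242<18^2$.

Finally, $\{p_k\}$ is bounded and $v_k\to0$, so $\Gamma_k-4\|x_k\|^2\to0$. Thus $\|p_k-p^*\|$ converges for every solution $p^*$. Weak convergence follows from (iii) and Opial's lemma.
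\end{proof}

The orders in (i) and (ii) are optimal among first-order methods \cite{Azi,Nem}. The order in (iii) is optimal among stationary linear methods with finite memory \cite{GPD}.

For our lower bounds we need the behavior on planar linear games. Put
\[
P(q)=1-\vartheta q-\delta q^2,\qquad\psi(z)=(1-z)P(1/z).
\]

\begin{lemma}\label{L4}
Let $h=0$, let $A$ be multiplication by $a\in\mathbb C\setminus\{0\}$, and let $p_0\ne0$. If $z\ne0$ satisfies $\psi(z)=\lambda a$, then $\limsup_k|p_k|^{1/k}\ge|z|$.
\end{lemma}

\begin{proof}
By (\ref{step}), $\sum_{k\ge0}p_kq^k=p_0P(q)/\big((1-q)P(q)+\lambda aq\big)$. The denominator vanishes at $q=1/z$ and the numerator does not. So the radius of convergence is at most $1/|z|$.
\end{proof}

We call the pair $(\vartheta,\delta)$ \emph{stable} if $P$ has no zero in the closed unit disc, that is, if $\delta>-1$ and $|\vartheta|<1-\delta$. This means that any velocity dies out when $A=0$ and $h=0$. For $\delta=0$ it is the usual requirement $|\vartheta|<1$.

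\begin{theorem}\label{T2}
Let $h=0$ and let $(\vartheta,\delta)$ be stable.
\begin{description}
\item[(i)] If $\vartheta+3\delta<-1$, there are $c,C>0$, depending only on $(\vartheta,\delta)$, with the following property. For $\lambda\le c/L$, the iterates converge weakly to a solution and
\[
\|p_N-p^*\|^2\le CD^2\big(1-\lambda\mu/P(1)\big)^N.
\]
\item[(ii)] If $\vartheta+3\delta\ge-1$, then for every $\lambda>0$ the iterates are unbounded on some $L$-Lipschitz bilinear game.
\end{description}
\end{theorem}

\begin{proof}
Stability gives $P(1)>0$. Put $\theta=P'(1)/P(1)$, so that $2\theta-1=-(1+\vartheta+3\delta)/P(1)$.

(i) Let $\gamma=\lambda/P(1)$, $g_k=\gamma Ap_k$, $\xi_0=p_0$ and $\xi_{k+1}=\xi_k-g_k$. Power series in $q$ act by convolution on sequences indexed by $k\ge0$. Define
\[
Q(q)=\frac{qP(1)}{P(q)},\qquad F(q)=\frac{q-Q(q)}{1-q},\qquad E(q)=\frac{F(q)+\theta}{1-q}.
\]
Since $Q(1)=1$ and $F(1)=-\theta$, all three functions are analytic on a disc of radius greater than one. By (\ref{step}),
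\begin{equation}\label{filt}
v=-Qg,\qquad p-\xi=Fg=-\theta g+Eg',\qquad\text{where }g'=(1-q)g.
\end{equation}
Choose $t>1$ and $K$ so that the coefficients $c_j$ of each of $Q,F,E$ satisfy $\sum_j|c_j|t^j\le K$. Let $\rho^2=1-\gamma\mu$, and take $c$ so small that $\rho\ge1/t$. By Young's convolution inequality, the three operators have norm at most $K$ for the seminorm $\|y\|_N^2=\sum_{k=0}^N\rho^{-2k}\|y_k\|^2$. We have $\|g'_0\|\le\gamma LD$, and $\|g'_k\|\le\gamma L\|v_k\|$ for $k\ge1$. Hence
\[
\|g'\|_N\le\gamma L(D+K\|g\|_N).
\]

Strong monotonicity and iii) give $2\ip{g_k}{x_k}\ge\gamma\mu\|\xi_k-p^*\|^2-2\gamma\mu\|(Fg)_k\|^2$. Expanding the square and using (\ref{filt}), we get
\[
\|\xi_{k+1}-p^*\|^2\le\rho^2\|\xi_k-p^*\|^2-(2\theta-1)\|g_k\|^2+2\gamma\mu\|(Fg)_k\|^2+2\ip{g_k}{(Eg')_k}.
\]
Multiply by $\rho^{-2k}$ and sum over $0\le k\le N$:
\[
\rho^{-2N}\|\xi_{N+1}-p^*\|^2+(2\theta-1-4\gamma LK^2)\|g\|_N^2\le D^2+2\gamma LKD\|g\|_N.
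\]
Decrease $c$ so that $4\gamma LK^2\le\theta-\frac12$. Then $\|g\|_N$ and $\rho^{-N}\|\xi_{N+1}-p^*\|$ are at most a constant times $D$. Since $\|p_N-\xi_N\|\le K\rho^N\|g\|_N$, the stated bound follows.

In particular $\{g_k\}$ is square summable. So $Ap_k\to0$ and $p_k-\xi_k\to0$, and the increases of $\|\xi_k-p^*\|^2$ are summable. Hence $\|p_k-p^*\|$ converges and Opial's lemma applies.

(ii) Direct computation gives
\[
\re\psi(e^{i\varphi})=(1-\cos\varphi)\big(1+\vartheta+3\delta-2\delta(1-\cos\varphi)\big).
\]
If $1+\vartheta+3\delta=0$, stability forces $\delta<0$. So in all cases this real part is positive for small $\varphi>0$, and it tends to zero with $\varphi$. Since $\psi'(1)=-P(1)$, the radial derivative of $\re\psi$ is below $-P(1)/2$ near $z=1$. Hence there are points $z$ arbitrarily close to $1$ with $|z|>1$ and $\re\psi(z)=0$. For such a point close enough to $1$, we have $\psi(z)=i\lambda s$ with $0<|s|\le L$. Apply Lemma \ref{L4} with $a=is$.
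\end{proof}

The pairs in (i) form the open triangle with vertices $(-1,0)$, $(-2,-1)$ and $(2,-1)$. The line $\delta=0$ touches it only at the vertex $(-1,0)$, and we now study that line. In the rest of this section $\mu>0$, and
\[
\delta=0,\qquad\vartheta=-b,\qquad\epsilon=1-b,\qquad s_k=p_{k+1}-p_{k-1},\qquad m_k=\|s_k\|^2.
\]
For $h=0$, the \emph{global rate} $\rho(\lambda,b)$ is the supremum of $\limsup_k\|p_k-p^*\|^{1/k}$ over all spaces, operators and starting points allowed by Assumption A. The local rate of \cite{ZW} is the corresponding worst case over linear operators. One such operator is multiplication by $a_*=\mu+i\sqrt{L^2-\mu^2}$, whose characteristic equation is
\begin{equation}\label{char}
\psi(z)=\epsilon-z+b/z=\lambda a_*.
\end{equation}
The next theorem shows that, on an explicit region, no nonlinear operator is slower than this one.

\begin{theorem}\label{T3}
Let $h=0$ and $\frac12\le b<1$. Suppose that a solution $z$ of (\ref{char}) satisfies
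\begin{equation}\label{cond}
b|1-z|^2\le(1-b)(|z|^2-b).
\end{equation}
Then $\|p_k-p^*\|\le C|z|^kD$ for all $k$, where $C$ depends only on $b$, $\eta$ and $\kappa$. The global and local rates are both equal to $|z|$.
\end{theorem}

\begin{proof}
Let $R=|z|^2$. Since $z\ne1$, condition (\ref{cond}) gives $R>b$. Define
\[
\tau=\frac{\epsilon(R-b)}b-|1-z|^2\ge0,\qquad\chi=\frac{b(1+\epsilon+\tau)}R>0,\qquad\omega=\frac{2b\re z}R.
\]
The identity $|1-z|^2=1+R-2\re z$ and the real part of (\ref{char}) give
\begin{equation}\label{om}
\omega=b-\epsilon+\chi\ge\chi,\qquad2b(\epsilon-\lambda\mu)=(R-b)\omega.
\end{equation}

For $k\ge1$, equation (\ref{step}) gives
\[
d_k=-v_{k+1}+\epsilon v_k+bv_{k-1},\qquad\lambda(Ap_{k+1}-Ap_{k-1})=-s_{k+1}+\epsilon s_k+bs_{k-1}.
\]
Strong monotonicity at the pairs $(p_k,p_{k-1})$ and $(p_{k+1},p_{k-1})$ therefore reads
\begin{align*}
\ip{v_{k+1}}{v_k}&\le b\ip{v_k}{v_{k-1}}+(\epsilon-\lambda\mu)n_k,\\
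\ip{s_{k+1}}{s_k}&\le b\ip{s_k}{s_{k-1}}+(\epsilon-\lambda\mu)m_k.
\end{align*}
Put $\Pi_k=2b\big(\ip{s_k}{s_{k-1}}+\tau\ip{v_k}{v_{k-1}}\big)$. By (\ref{om}),
\begin{equation}\label{M}
\Pi_{k+1}\le b\Pi_k+(R-b)\,\omega\,(m_k+\tau n_k).
\end{equation}

Next, expanding both sides with $s_k=v_{k+1}+v_k$ and $b+\epsilon=1$ verifies the identity
\begin{equation}\label{id}
\Pi_k+\|d_k\|^2=2\epsilon n_{k+1}+(2\epsilon^2-b\tau)n_k-b(2\epsilon+\tau)n_{k-1}+(\omega-\chi)m_k+R\chi m_{k-1}.
\end{equation}
It holds for arbitrary vectors $v_{k-1},v_k,v_{k+1}$, with $d_k=-v_{k+1}+\epsilon v_k+bv_{k-1}$. We test it on $v_j=z^j\in\mathbb C$. For this sequence, $n_j=R^j$, $m_k=Rm_{k-1}$, $\Pi_k=\omega(m_k+\tau n_k)$ and, by (\ref{char}), $\|d_k\|^2=\eta^2n_k$. The terms in $m_k$ cancel, leaving the scalar relation
\begin{equation}\label{rel}
2\epsilon^2-b\tau-\eta^2=\omega\tau+\frac{b(2\epsilon+\tau)}R-2\epsilon R.
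\end{equation}

Return to the iterates, and put
\[
U_k=2\epsilon n_{k+1}+\frac{b(2\epsilon+\tau)}Rn_k,\qquad Z_k=U_k-\chi m_k.
\]
The Lipschitz bound $\|d_k\|^2\le\eta^2n_k$, together with (\ref{id}) and (\ref{rel}), gives
\begin{equation}\label{Lip}
\Pi_k\ge\omega(m_k+\tau n_k)+Z_k-RZ_{k-1}.
\end{equation}
Let $V_k=\Pi_k+(R-b)Z_{k-1}$. Substituting (\ref{Lip}) into (\ref{M}) yields $V_{k+1}\le RV_k$. On the other hand, (\ref{Lip}) and $\omega\ge\chi>0$ give
\[
V_k\ge\omega m_k+Z_k-bZ_{k-1}\ge U_k-bU_{k-1}.
\]
Hence $U_k\le bU_{k-1}+R^{k-1}V_1$ for $k\ge1$. Since $b<R$,
\[
2\epsilon n_{k+1}\le U_k\le R^k\left(U_0+\frac{|V_1|}{R-b}\right).
\]
Both $U_0$ and $V_1$ are quadratic forms in $v_1$ and $v_2$, whose norms are at most a constant times $D$. The bound now follows from
\[
\lambda\mu\|x_k\|\le\lambda\|Ap_k\|=\|v_{k+1}+bv_k\|.
\]
By Lemma \ref{L4}, the linear operator $a_*$ has rate at least $|z|$. So both rates equal $|z|$.
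\end{proof}

The region (\ref{cond}) contains asymptotically optimal parameters.

\begin{theorem}\label{T4}
For $h=0$, as $\kappa\to\infty$,
\[
\inf_{\lambda>0,\ b\in\mathbb R}\rho(\lambda,b)=1-\left(\frac4{3\sqrt3}+o(1)\right)\kappa^{-3/2}.
\]
The same formula holds for the best local rate. It is achieved by $\eta=4/\sqrt{3\kappa}$ and $b=1-\eta/2-\eta^2$.
\end{theorem}

\begin{proof}
For a solution $z$ of (\ref{char}), put $R=|z|^2$, $\Delta=1-R$, $t=b/R$ and $\nu=|1-z|^2>0$. Then $\lambda a_*=(1-z)(1+t\bar z)$. Taking real parts and moduli gives
\begin{equation}\label{two}
(1+t)\Delta+(1-t)\nu=\frac{2\eta}\kappa,\qquad\eta=\sqrt\nu\,|1+t\bar z|.
\end{equation}

First take the stated parameters, so that $2\eta/\kappa=\frac38\eta^3$ and $\epsilon=\eta/2+\eta^2$. Equation (\ref{char}) is a perturbation of $z^2=1$ of size $O(\eta)$, so it has a solution $z=1+O(\eta)$. Then $t=1+O(\eta)$, and (\ref{two}) gives $\nu=\frac14\eta^2(1+O(\eta))$ and $\Delta=O(\eta^3)$. Consequently $1-t=\epsilon+O(\eta^3)$, and (\ref{two}) sharpens to
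\[
\Delta=\tfrac18\eta^3(1+O(\eta)),\qquad1-|z|=\frac4{3\sqrt3}\kappa^{-3/2}(1+O(\eta)).
\]
Moreover,
\[
|1+t\bar z|^2=(1+t)(1+b)-t\nu=(1+b)^2+O(\eta^2)\ge4b-O(\eta^2).
\]
So $b\nu\le\frac14\eta^2+O(\eta^4)$, whereas $\epsilon(R-b)=\epsilon(\epsilon-\Delta)=\frac14\eta^2+\eta^3+O(\eta^4)$. Thus (\ref{cond}) holds for large $\kappa$, and Theorem \ref{T3} gives the upper bound.

For the lower bound, let $\kappa$ be large and take any $(\lambda,b)$ whose local rate is below one. By Lemma \ref{L4} with $a=L$, both roots of $z^2-(\epsilon-\eta)z-b$ lie in the open unit disc. Hence $|b|<1$, and evaluation at $z=-1$ gives $\eta<2\epsilon<4$. Let $z$ be a solution of (\ref{char}) of largest modulus. Then $|b|\le R<1$, so $|t|\le1$ and $\Delta>0$.

Suppose that $1-t\ge\kappa^{-1/4}$. From $|1+t\bar z|\le1+t+\sqrt\nu$ and (\ref{two}) we get, for large $\kappa$,
\[
(1+t)\Delta\le\frac2\kappa(1+t)\sqrt\nu-\frac12\kappa^{-1/4}\nu\le2(1+t)^2\kappa^{-7/4}.
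\]
The first inequality excludes $t=-1$. Hence $\Delta\le4\kappa^{-7/4}$.

Suppose instead that $1-t<\kappa^{-1/4}$. Then (\ref{two}) gives $\Delta\le8/\kappa$. Also $\eta/2<\epsilon=1-tR\le1-t+\Delta$, so $\eta=O(\kappa^{-1/4})$. Since $|1+t\bar z|\le2$, we have $\nu\ge\eta^2/4$, and therefore $(1-t)\nu\ge(\eta/2-\Delta)\eta^2/4$. Now (\ref{two}) gives
\[
\left(1+t-\frac{\eta^2}4\right)\Delta\le\frac{2\eta}\kappa-\frac{\eta^3}8\le\frac{16}{3\sqrt3}\kappa^{-3/2}.
\]
In both cases $\Delta\le(\frac8{3\sqrt3}+o(1))\kappa^{-3/2}$, uniformly in $(\lambda,b)$. By Lemma \ref{L4}, the local rate is at least $|z|=\sqrt{1-\Delta}$. The global rate is at least the local rate, which completes the proof.
\end{proof}

Finally, we show that the order $\kappa^{3/2}$ persists in the presence of constraints and regularizers.

\begin{theorem}\label{T5}
Let $h$ be arbitrary, $\eta=1/(2\sqrt\kappa)$ and $b=1-\eta$. There is an absolute constant $C$ such that
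\[
\|p_N-p^*\|^2\le CD^2\left(1+\tfrac14\kappa^{-3/2}\right)^{-\lfloor(N-2)/3\rfloor},\qquad N\ge2.
\]
\end{theorem}

\begin{proof}
Let $k\ge2$ and $Y_k=\|x_k\|^2+b\|x_{k-1}\|^2$. We have $r_{k+1}=\eta v_{k+1}+bs_k$ and $r_k=v_k+bv_{k-1}$. Hence
\begin{align*}
2\ip{r_{k+1}}{x_{k+1}}&=Y_{k+1}-Y_k+\eta n_{k+1}+bm_k,\\
2\ip{r_k}{v_{k+1}}&\le m_k-n_k-n_{k+1}+b(n_{k-1}+n_{k+1}).
\end{align*}
With $2\|d_k\|\|v_{k+1}\|\le\eta(n_k+n_{k+1})$, Lemma \ref{L1} and (\ref{Gpos}) give
\begin{equation}\label{one}
2\lambda\mu\|x_k\|^2+2\lambda h_k\le Y_k-Y_{k+1}+b(n_{k-1}-n_k)-\eta n_{k+1}+\eta m_k.
\end{equation}
To bound $m_k$, write (\ref{step}) as
\[
s_k+\lambda(\zeta_{k+1}+Ap^*)=\eta v_k-\lambda(Ap_k-Ap^*).
\]
Take the inner product with $s_k$ and use $\ip{\zeta_{k+1}+Ap^*}{s_k}\ge h_{k+1}-h_{k-1}$. This gives
\begin{equation}\label{mk}
m_k+\lambda(h_{k+1}-h_{k-1})\le\eta(\|v_k\|+\|x_k\|)\|s_k\|\le\tfrac12m_k+\eta^2(n_k+\|x_k\|^2).
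\end{equation}

Put $W_k=Y_k+bn_{k-1}+\eta n_k+2\eta\lambda(h_k+h_{k-1})$. Since $\lambda\mu=4\eta^3$ and $\eta\le\frac12$, inequalities (\ref{one}) and (\ref{mk}) yield
\[
W_{k+1}\le W_k-6\eta^3\|x_k\|^2-2\lambda h_k.
\]
By iii),
\[
\|x_k\|^2\le W_k\le3\sum_{j=0}^2\|x_{k-j}\|^2+\lambda(h_k+h_{k-1}).
\]
Summing three consecutive decreases gives $(1+2\eta^3)W_{k+1}\le W_{k-2}$ for $k\ge4$, where $2\eta^3=\frac14\kappa^{-3/2}$.

It remains to bound $W_2$. Nonexpansiveness of $J_\lambda$ gives $\|x_1\|\le\frac32D$ and $\|x_2\|\le2D$. For $j=1,2$,
\[
\lambda h_j\le\lambda\ip{\zeta_j+Ap^*}{x_j}\le(\|r_j\|+\eta\|x_{j-1}\|)\|x_j\|.
\]
Hence $W_2\le CD^2$.
\end{proof}

\section{Applications and Comparisons}

We report no simulations. This section records consequences of the results above and one limitation.

First consider regression and classification with fixed features, as in the extreme learning machines of \cite{IKE}. Let $M$ be a matrix with $n$ rows, let $\gamma>0$, and take
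\[
\min_x\max_{y\in Y}\ \ip{y}{c-Mx}+\gamma\|x\|_1.
\]
If $M$ is the feature matrix, $c$ is the response vector and $Y=[-1,1]^n$, this is sparse least absolute deviation regression. If the rows of $M$ are the features multiplied by their labels, $c=(1,\dots,1)$ and $Y=[0,1]^n$, it is sparse hinge-loss classification. In both cases $A(x,y)=(-M^{\top}y,Mx-c)$ is monotone and $\|M\|$-Lipschitz, but it is not co-coercive when $M\ne0$. Theorem \ref{T1} applies, and its part (iii) bounds the residual of the soft-thresholded iterate itself.

Next consider a single player facing arbitrary opponents. The proofs of Lemmas \ref{L1} and \ref{L2} use no property of $A$, so the vectors $Ap_k$ may be replaced by arbitrary loss gradients $\ell_k$. Let $h$ be the indicator of a closed convex set of diameter $D_0$ that contains $p_0$. Summing (\ref{rvu}) gives, for every $\lambda>0$ and every $p$ in this set,
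\[
\sum_{k=1}^N\ip{\ell_k}{p_k-p}\le\frac{3D_0^2}{2\lambda}+2\lambda\sum_{k=1}^N\|\ell_k-\ell_{k-1}\|^2-\frac1{8\lambda}\sum_{k=1}^N\|p_k-p_{k-1}\|^2.
\]
Regret bounds of this form are known for optimistic methods \cite{RS,SALS}. Here the bound comes from inertia alone.

The operator $\partial h$ cannot be replaced by an arbitrary maximal monotone operator $B$. Let $A$ and $B$ be multiplication by $iL$ and $i(s-L)$ on $\mathbb C$. For any finite number of constant inertial terms, the characteristic equation is
\[
(z-1)P(1/z)+i\lambda L+i\lambda(s-L)z=0,
\]
where $P$ is a real polynomial. At $s=0$ it has the simple root $z=1$, and there
\[
\re\frac{dz}{ds}=\frac{\lambda^2L}{P(1)^2+\lambda^2L^2}>0.
\]
So the recursion is unstable for small $s>0$.

Table \ref{tab} compares the guarantees. The factor $\log(1/\varepsilon)$ is omitted.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
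\hline
\textbf{Method} & \textbf{Games} & \textbf{Case $\mu>0$} & \textbf{Case $\mu=0$}\\ \hline
One term \cite{ZW} & $h=0$, local & $\Theta(\kappa^{3/2})$ & fails\\ \hline
One term \cite{ZBLG} & $h=0$, global & $\kappa^{3/2}$, numerical & fails\\ \hline
One term, alternating \cite{SWA} & two-player zero-sum & $O(\kappa)$ & converges\\ \hline
One term, Theorem \ref{T4} & $h=0$, global & $\sim\frac{3\sqrt3}4\kappa^{3/2}$ & fails\\ \hline
One term, Theorem \ref{T5} & monotone, any $h$ & $O(\kappa^{3/2})$ & fails\\ \hline
Two terms, Theorem \ref{T1} & monotone, any $h$ & $O(\kappa)$ & last iterate $O(N^{-1/2})$\\ \hline
\end{tabular}
\caption{Guarantees for gradient play with constant momentum. Updates are simultaneous unless stated otherwise.}
\label{tab}
\end{table}

\section{Conclusion and Discussion}

With zero, one and two constant inertial terms, simultaneous gradient play has global worst-case complexity of order $\kappa^2$, $\kappa^{3/2}$ and $\kappa$, with or without constraints. Two terms are therefore necessary and sufficient for the optimal order. They are also necessary and sufficient for convergence on all monotone games. In the co-coercive setting of \cite{IKE} a negative second coefficient is optional, whereas Theorem \ref{T2} shows that games require it.

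The two-term method matches the orders of the extragradient and optimistic methods, and we have not optimized its constants. The exact one-term rate is proved only for $h=0$ under the hypotheses of Theorem \ref{T3}. The sharp one-term constant and the full region of admissible pairs $(\vartheta,\delta)$ remain open under constraints.

\end{document}
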